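# Treewidth and Circuit Lower Bounds for Causal Unit Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Darwiche (2023) solve unit selection by expressing a counterfactual objective function as one conditional probability on an *objective model*. For a structural causal model (SCM) of treewidth $w$ and an objective with $n$ components, their model has treewidth at most $3n(w+1)$. Their algorithm can take $2^m$ steps for $m$ unit variables even when $w$ is constant. We study how far these bounds can be improved for SCMs with binary variables.

First, treewidth $(n+2)(w+1)$ suffices. Treewidth $(n+2)(w-11)$ can be necessary for every model that reproduces the objective's values using binary variables and one mixture variable. Second, let $D=n2^{kw}$, where $k\le3$ is the number of worlds per component. For fixed $n$ and $w$, an optimal unit can be found in expected time $2^{(1-\Omega(1/D))m}$ times a polynomial. The algorithm also builds a decomposable circuit (DNNF) for the units whose values lie in any given interval. For $w\ge14$ and large $m$, such circuits can require size $2^{(1-O(1/D))m}$, and circuits for the optimal units alone can require size $2^{(1-O(1/\sqrt D))m}$. The lower bounds are unconditional. They concern objective models and circuits, not arbitrary algorithms.

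**Keywords:** unit selection, structural causal models, treewidth, knowledge compilation

## 1. Introduction

Counterfactual probabilities distinguish individuals by how they would respond to an action. Li and Pearl (2019) used this to formulate *unit selection*. A company may, for example, reward the selection of customers who would renew only if given a discount, and penalize the selection of those who would renew anyway. Their *benefit function* is a weighted sum of the probabilities of such response types.

Huang and Darwiche (2023) studied the computational problem on a fully specified SCM. They combine $3n$ copies of the SCM into an objective model, whose treewidth they bound by $3n(w+1)$ using a result of Han, Chen and Darwiche (2022). They then maximize a conditional probability on this model by variable elimination. The unit variables must be eliminated last, and on connected Markovian SCMs this creates a table over all $2^m$ units. Their later method, based on arithmetic circuits, exploits the model's parameters and is much faster in experiments (Huang and Darwiche, 2024).

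This leaves two questions. Does the objective model need to be so wide? And how much can a small treewidth save over enumerating all units?

Existing hardness results do not answer either question. The related MAP problem is NP-hard on polytrees (Park and Darwiche, 2004), even with binary variables (de Campos, 2011). This still allows exponential savings, such as those of Chan and Darwiche (2003) for compiling naive Bayes classifiers. Limits on such savings have usually been derived from the Strong Exponential Time Hypothesis, as Saha, Xu and Ye (2026) did for maximum inner product. That hypothesis has since been reported false (see MIT Hardness Group et al., 2026), so we seek unconditional bounds.

We review the setting in Section 2. In Section 3 we construct an SCM whose counterfactual probabilities are quadratic forms, which underlies our main lower bounds. In Section 4 we show that the coefficient $3n$ can be replaced by $n+2$, and by nothing smaller, for models that preserve the objective's values. In Section 5 we avoid the objective model and save a fraction $\Omega(1/(n2^{kw}))$ of the exponent $m$. We then show that this fraction is optimal, up to a constant factor, for decomposable circuits that represent the units in a value interval. For circuits that represent only the optimal units, our bounds on the fraction differ by a square root. Section 6 concludes. The longer proofs are in the appendix.

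## 2. Causal Objective Functions on Structural Causal Models

An SCM is a directed acyclic graph with independent *exogenous* variables at its roots. Every other variable is *endogenous* and is a function of its parents. Input SCMs have binary variables, rational priors and equations given as tables. An SCM is *Markovian* if each root has one child. Its *treewidth* is that of its moral graph. Logarithms are in base two.

The *unit variables* $\mathbf U$ are $m$ of the roots, and a *unit* is an instantiation $\mathbf u\in\{0,1\}^m$. The objective functions of Huang and Darwiche (2023) have the form

$$L(\mathbf u)=\sum_{i=1}^n c_i\,\Pr(\mathbf y^i_{\mathbf x^i},\mathbf z^i_{\mathbf v^i}\mid \mathbf e^i,\mathbf u),\qquad c_i\ge0,\quad \sum_i c_i=1. \tag{1}$$

Here $\mathbf y_{\mathbf x}$ is the event that $\mathbf y$ holds under the intervention $\mathbf x$. Treatments, outcomes and evidence are endogenous, and the weights are rational. A unit is *admissible* if $\Pr(\mathbf e^i,\mathbf u)>0$ for all $i$. Unit selection asks for an admissible unit that maximizes $L$. Every unit is admissible in our lower bounds.

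Each component of (1) refers to at most three *worlds*, which share their exogenous variables: the factual world and two intervened ones. We call $L$ a *$k$-world objective* if every component refers to at most $k$ worlds. *Reverse-MAP*, which maximizes $\Pr(\mathbf e_1\mid\mathbf u,\mathbf e_2)$, has $n=k=1$. The benefit function

$$\beta\Pr(y_x,y'_{x'}\mid\mathbf u)+\gamma\Pr(y_x,y_{x'}\mid\mathbf u)+\theta\Pr(y'_x,y'_{x'}\mid\mathbf u)+\delta\Pr(y'_x,y_{x'}\mid\mathbf u) \tag{2}$$

has $n=4$ and $k=2$, with weights of either sign.

We use the following standard consequence of bounded treewidth.

**Lemma 1.** *Consider a Bayesian network that contains $m$ binary variables $\mathbf U$ and has a tree decomposition whose bags have at most $r$ instantiations each. There is a partition $\mathbf U=\mathbf U_1\cup\mathbf U_2$, with both parts of size at least $m/3-\log r$, such that for any evidence $\mathbf e$,*

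$$\Pr(\mathbf u_1,\mathbf u_2,\mathbf e)=\langle f(\mathbf u_1),g(\mathbf u_2)\rangle$$

*for some maps $f,g$ into $\mathbb R^r$. In an SCM, the same partition works for conjunctions of variable values across $k$ worlds, with $r^k$ in place of $r$.*

*Proof.* Some bag $\Sigma$ separates the other variables into two sides, each containing at most $2m/3$ variables of $\mathbf U$ (see Cygan et al., 2015, Ch. 7). Let $\mathbf U_2$ consist of those on the second side, and let $\mathbf U_1$ be the rest. The size bounds follow because $|\Sigma\cap\mathbf U|\le\log r$.

Every probability table and evidence indicator mentions only $\Sigma$ and one side. Assign each to such a side, placing the indicators for $\mathbf U_1$ on the first. Multiplying the factors on each side and summing out all variables outside $\Sigma$ gives $f$ and $g$. With $k$ worlds, the copies of $\Sigma$ form a separator with at most $r^k$ instantiations. ∎

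## 3. Encoding Quadratic Forms as Counterfactual Probabilities

We describe SCMs by programs with one-bit registers. Each step introduces one new root, which is either a unit variable with a uniform prior or a coin. It computes an endogenous variable from this root and the current registers, and stores the result in a register.

A program with $\rho$ registers defines a Markovian SCM of treewidth at most $\rho+1$. Indeed, the registers and the two new variables of each step form the bags of a path decomposition.

Let $A$ be a matrix of positive integers with $m$ columns, and let $Z$ be the sum of its entries. Its rows carry distinct labels $(i,j)$, where $i$ is a *class* and $j=(j_1,\dots,j_k)$ is a *code* made of $k$ strings of $b$ bits. Write $A_i$ for the rows of class $i$, and put

$$h_i(\mathbf u)=\|A_i\mathbf u\|^2/Z^2 .$$

The next program draws two entries of $A$ and tests whether their codes agree. Each world stores only its own part of the code, so $b$ registers can compare $kb$ bits. A random selector on a chain also appears in Park and Darwiche (2004).

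**Definition 2 (Sampler).** *List the positions $p=(i,j,l)$ of $A$ column by column, where $l$ is the column. The sampler for $A$ is the following program.*

1. *Set the world number $\kappa$ to $k$, a flag $F$ to $1$, and a $b$-bit accumulator to zero. Mark two tokens as not landed.*
2. *For $l=1,\dots,m$, copy $U_l$ into a register. Then do the following for each position $p=(i,j,l)$ in column $l$.*
   - *Set a switch $S_p$ by a fair coin.*
   - *Let each token that has not landed land at $p$ independently with probability $A_p/\sum_{p'\ge p}A_{p'}$.*
   - *For each token that lands, set $F\leftarrow F\wedge U_l\wedge S_p$ and XOR $j_\kappa$ into the accumulator.*
3. *Let $E=1$ if the accumulator is zero, and $E=0$ otherwise. Let $R$ copy a fair coin. Set*
$$Y=E\wedge(F\vee[\kappa\ne1]),\qquad K=E\wedge F,\qquad O=K\vee R.$$

The program uses two registers for $\kappa$ and one for $U_l$. It uses $b+5$ more for the accumulator, flag, switch, two token marks and one scratch bit. Step 3 reuses registers. The treewidth is therefore at most $b+9$.

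Let $\mathbf s^i$ turn on the switches of class $i$ and turn off all others. Let the intervention $\mathbf x^i$ set $\kappa=1$ and $\mathbf s^i$, and let $\mathbf v$ set $\kappa=2$. Write $y$ for $Y=1$ and $e$ for $E=1$.

**Lemma 3.**

*(a) If $k=3$, then $\Pr(y_{\mathbf x^i},y_{\mathbf v}\mid e,\mathbf u)=h_i(\mathbf u)/\pi$, where $\pi=\Pr(e)>0$. For $k=2$ the same holds with $e$ omitted and $\pi=1$. For $k=1$, omit $y_{\mathbf v}$ as well.*

*(b) If the codes of class $i$ differ only in their last part $j_k$, then*

$$\Pr(K{=}1\mid\mathbf s^i,\mathbf u)=h_i(\mathbf u),\qquad \Pr(R{=}1\mid O{=}1,\mathbf s^i,\mathbf u)=\frac1{1+h_i(\mathbf u)}.$$

*Proof.* The tokens land independently, each at $p$ with probability $A_p/Z$. Their positions are the same in all worlds and are independent of $\mathbf u$ and the switches. Hence $h_i(\mathbf u)$ is the probability that both land in the same row of class $i$, in columns where $\mathbf u$ is $1$.

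In a world with number $\kappa$, we have $E=1$ exactly when the two codes agree in part $\kappa$. Under $\mathbf s^i$, we have $F=1$ exactly when both positions have class $i$ and both unit bits are $1$. So the outcomes and evidence in (a) together describe the event above. Moreover, $\Pr(e\mid\mathbf u)$ is positive and independent of $\mathbf u$. This proves (a).

In (b), $K=1$ describes the same event, and $\Pr(O{=}1\mid\mathbf s^i,\mathbf u)=(1+h_i(\mathbf u))/2$. ∎

## 4. The Treewidth of Objective Models

To cover constructions other than that of Huang and Darwiche, we define an objective model by what it computes.

**Definition 4 (Objective Model).** *An objective model for an SCM $G$ and objective $L$ is a Bayesian network containing $\mathbf U$, with evidence $\mathbf e_1,\mathbf e_2$, such that every admissible unit satisfies*

$$\Pr{}'(\mathbf u,\mathbf e_2)>0\qquad\text{and}\qquad\Pr{}'(\mathbf e_1\mid\mathbf u,\mathbf e_2)=L(\mathbf u).$$

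The original construction uses three worlds per component and an $n$-valued *mixture variable* $H$. Only one component is active for each value of $H$, so all components can share their two intervened worlds.

**Theorem 5.** *If $G$ has treewidth $w$ and $L$ has the form (1), there is an objective model of treewidth at most $(n+2)(w+1)$. It is an SCM whose variables are binary except for an $n$-valued mixture variable.*

*Proof.* Take copies $G^1,\dots,G^n$ of $G$ that share only $\mathbf U$. Let $\mathbf e_2$ assert $\mathbf e^i$ in $G^i$ for every $i$. Add a root $H$ with $\Pr'(H{=}i)=c_i$. For each non-unit root $N$ of $G$, add a variable $N^*$ that equals the copy of $N$ in $G^H$.

Add two further copies of the endogenous variables, driven by $\mathbf U$ and the variables $N^*$. Give each of these variables $H$ as an extra parent. When $H=i$, the first copy follows the equations of $G$ under $\mathbf x^i$, and the second follows them under $\mathbf v^i$.

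For each endogenous $V$, add a leaf whose parents are $H$ and these two copies of $V$. The leaf is $1$ if the copies meet all requirements that $\mathbf y^H$ and $\mathbf z^H$, respectively, place on $V$. Let $\mathbf e_1$ set these leaves to $1$.

Given $\mathbf u$, the copies $G^i$ and $H$ are independent. Conditioning on $\mathbf e_2$ therefore leaves the distribution of $H$ unchanged and gives the roots of $G^i$ their posterior under $\mathbf e^i$. Thus $\Pr'(\mathbf e_1\mid\mathbf u,\mathbf e_2)=L(\mathbf u)$.

In a tree decomposition of $G$, replace each variable by its at most $n+2$ copies, counting $N^*$ as a copy of $N$. Add $H$ to every bag, and attach a bag of size four for each new leaf. The width is at most $(n+2)(w+1)$. ∎

The coefficient $n+2$ is optimal for every $n$, even if the objective model may be arbitrarily large and expensive to construct. The proof is in Appendix A.

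**Theorem 6.** *For all $n\ge1$ and $w\ge10$, there is a binary Markovian SCM of treewidth at most $w$, and an objective (1) with $n$ components, with the following property. Every tree decomposition of every objective model has a bag with at least $2^{(n+2)(w-9)-n}$ instantiations.*

**Corollary 7.** *For this SCM and objective, every objective model whose variables are binary, except possibly for one $n$-valued variable, has treewidth at least $(n+2)(w-11)$.*

The corollary follows because a decomposition of width $w'$ has at most $2n\cdot2^{w'}$ instantiations per bag. In the example, one component uses three worlds and contributes about $3w$. Each remaining component contributes about $w$ through its denominator. The main step is to show that multiplying the numerator and denominator by a common function cannot remove these contributions.

## 5. Unit Selection using Decomposable Circuits

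We now fix $n$ and $w$ and consider the dependence on $m$.

**Definition 8 (Unit Circuit).** *A unit circuit is a directed acyclic graph with one output. Its leaves are literals over $\mathbf U$, and its other nodes are $\wedge$-nodes and $\vee$-nodes with two children. The children of an $\wedge$-node mention disjoint variables, those of an $\vee$-node mention the same variables, and the output mentions all of $\mathbf U$. Its size is its number of nodes.*

Write $[g]$ for the satisfying instantiations of the variables mentioned by node $g$. The circuit *represents* this set at its output. It is *deterministic* if the children of each $\vee$-node have disjoint sets. The empty set is represented by the empty circuit.

Unit circuits are smooth DNNFs (Darwiche, 2001) with fan-in two. Any DNNF can be put in this form at the cost of a factor $O(m)$. They also arise from both algorithms of Huang and Darwiche. When the optimum is positive, retaining all maximizing choices at each maximization step yields a unit circuit for the optimal units.

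The arithmetic circuits of Huang and Darwiche (2024) compute the value of every unit. After the other variables are summed out and the constants are moved onto edges, they are deterministic unit circuits with positive edge weights, evaluated by sums and products. Such circuits can be as large as a table (proof in Appendix C). A related exponential separation is due to Choi and Darwiche (2017).

**Proposition 9.** *For every $m$, there is a binary polytree SCM of treewidth three for which every weighted deterministic unit circuit computing $\Pr(y\mid\mathbf u)$ has size at least $2^{m-1}$.*

We therefore ask only for the units of interest. A *range set* consists of the admissible units with $\tau_1\le L(\mathbf u)\le\tau_2$. Examples are the optimal units, the units that reach a threshold, and the units that break even.

### 5.1. Improving on Enumeration

**Theorem 10.** *Fix $n$, $w$ and $k\le3$, and let $D=n2^{kw}$. Consider binary SCMs of treewidth at most $w$ and $k$-world objectives with at most $n$ components, whose weights may be arbitrary rationals. A randomized algorithm that is always correct finds an optimal unit in expected time*

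$$2^{(1-1/(200D))m}\cdot\operatorname{poly}(\text{input length}).$$

*Within the same bound, it builds a deterministic unit circuit for any given range set. The circuit has size at most $2^{(1-1/(200D))m}$ once $m$ exceeds a constant depending only on $n$ and $w$.*

The algorithm, given in Appendix B, combines meet-in-the-middle search (Horowitz and Sahni, 1974) with geometric searching in small groups (Yao, 1982). By Lemma 1, one part of a unit determines a point with $O(D)$ coordinates. The other part determines polynomial inequalities in these coordinates.

The saving depends on the number of coordinates, while the degree affects only the polynomial factor. For three worlds, the relevant width is thus $\log D=3w+\log n$, although an objective model may need width about $(n+2)w$.

### 5.2. Bounding the Size of Unit Circuits

Call a set $S$ of units *$t$-thin* if, for every partition of $\mathbf U$, every product set $X_1\times X_2\subseteq S$ has $\min(|X_1|,|X_2|)\le t$. The next lemma is a form of the bound of Gashkov and Sergeev (2012) for monotone arithmetic circuits. Appendix C includes a proof.

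**Lemma 11.** *A unit circuit representing a $t$-thin set $S$, where $t\ge1$, has size at least $|S|/(2t^3)$.*

Dense thin sets are known. We need them to arise as level sets of quadratic forms in few dimensions, so that a sampler can encode them. The following construction adapts an idea from incidence geometry, namely to use lattice points of which few lie in any low-dimensional subspace (Brass and Knauer, 2003). Here the points must be subset sums, and the property must hold for all partitions of $\mathbf U$. The proof is in Appendix D.

**Lemma 12.** *For every $d$ and all sufficiently large $m$, there is a $d\times m$ matrix $A$ of positive integers with $O(m)$ bits, and a number $\lambda$, such that every unit circuit for $\{\mathbf u:\|A\mathbf u\|^2=\lambda\}$ has size at least $2^{(1-17/d)m}$.*

Combining this lemma with the sampler gives the next theorem and corollary, both proven in Appendix E. Put $C=2^{32}$.

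**Theorem 13.** *Fix $n\ge1$, $w\ge14$ and $k\in\{1,2,3\}$, and let $D=n2^{kw}$. For all sufficiently large $m$, each statement below holds for some binary Markovian SCM of treewidth at most $w$ and some $k$-world objective with at most $n$ components. The instances have length polynomial in $m$.*

*(a) Some range set requires unit circuits of size at least $2^{(1-C/D)m}$.*

*(b) The set of optimal units requires unit circuits of size at least $2^{(1-C/\sqrt D)m}$.*

*(c) If $k=1$ and $n=2$, the set of optimal units requires unit circuits of size at least $2^{(1-C/D)m}$.*

Parts (a) and (c) match the saving in Theorem 10 up to a constant factor. The lower bounds also apply to the benefit function, which has a single treatment and a single outcome.

**Corollary 14.** *Fix $w\ge14$ and a benefit function (2) with $\beta+\delta\ne\gamma+\theta$. For all sufficiently large $m$, there is a binary Markovian SCM of treewidth at most $w$ with a range set that requires size $2^{(1-C4^{-w})m}$. There is another whose optimal units require size $2^{(1-C2^{-w})m}$.*

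Finally, the circuit bounds limit reductions that preserve much less than Definition 4 demands.

**Corollary 15.** *Take the instance of Theorem 13(b) with $k=3$ and $m$ sufficiently large. Suppose a Reverse-MAP query on a binary SCM with the same unit variables has the same set of optimal units. Then that SCM has treewidth at least $(3w+\log n)/2-40$.*

*Proof.* A smaller treewidth $w'$ would satisfy $1/(200\cdot2^{w'})>C/\sqrt D$. There are finitely many such $w'$. For large $m$, Theorem 10 with one component and one world would then contradict Theorem 13(b). ∎

## 6. Conclusion

For binary SCMs, the best worst-case treewidth of a value-preserving objective model, with binary variables and one mixture variable, is $(n+2)w\pm O(n)$. For fixed $n$ and $w\ge14$, the worst-case size of decomposable circuits for range sets is $2^{(1-\Theta(1/D))m}$, where $D=n2^{kw}$. Both results show that the extra worlds of a counterfactual objective carry a cost that these representations cannot avoid.

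For circuits that represent only the optimal units, the worst-case saving lies between $\Omega(1/D)$ and $O(1/\sqrt D)$. We closed this gap for two one-world components, and it remains open in general. Our lower bounds also leave open whether other kinds of algorithms can find a single optimal unit faster.

## Appendix A. Proof of Theorem 6

We first show that subset sums determine polynomials of bounded degree.

**Lemma 16.** *Suppose every $d$ columns of a matrix with $d$ rows are linearly independent. If a polynomial on $\mathbb C^d$ of degree at most $\Delta$ vanishes on all subset sums of some $d\Delta$ columns, it is zero.*

*Proof.* Suppose it is nonzero, of degree $s$. Split $ds$ of the columns into $s$ bases, and choose one column $a_i$ from each. The iterated difference of the polynomial at $0$ in directions $a_1,\dots,a_s$ is a signed sum of its values at subset sums, so it is zero. This difference equals $s!$ times the symmetric multilinear form of the top-degree part, evaluated at $(a_1,\dots,a_s)$. By multilinearity that form is zero, a contradiction. ∎

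**The instance.** Let $k=3$ and $b=w-9$. Class $1$ has all $d_1=2^{3b}$ codes. Each class $i=2,\dots,n$ has the $d_i=2^b$ codes whose first two parts are zero. Let $d=\sum_i d_i$, and let column $l$ of $A$ be $(1,l,\dots,l^{d-1})$. Every $d$ columns are independent.

Use Lemma 3(a) for the first component and the second identity of Lemma 3(b) for the others, all with weight $1/n$. For $\xi=(\xi_1,\dots,\xi_n)$ with $\xi_i\in\mathbb C^{d_i}$, put $q_i(\xi)=\xi_i^{\mathsf T}\xi_i/Z^2$. Then $nL(\mathbf u)=P(A\mathbf u)/Q(A\mathbf u)$, where

$$Q=\prod_{i\ge2}(1+q_i),\qquad P=Q\cdot\Big(\frac{q_1}{\pi}+\sum_{i\ge2}\frac1{1+q_i}\Big).$$

Both are polynomials of degree at most $2n$, and they are coprime. Indeed, an irreducible factor of $1+q_i$ involves only $\xi_i$. Modulo this factor, $P$ equals $\prod_{j\ge2,\,j\ne i}(1+q_j)$, a nonzero polynomial that does not involve $\xi_i$.

Suppose an objective model has bags with at most $r<2^{(n+2)b-n}$ instantiations. The degrees in Steps 1 and 2 are then bounded in terms of $n$ and $b$. We fix $m$ large enough that Lemma 16 applies, for those degrees, to each part of the partition in Lemma 1. Regard $\mathbf u_1,\mathbf u_2$ as vectors in $\{0,1\}^m$ by padding with zeros. Lemma 1 gives maps into $\mathbb R^r$ with

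$$\Pr{}'(\mathbf u,\mathbf e_2)=\langle f(\mathbf u_1),g(\mathbf u_2)\rangle>0,\qquad n\Pr{}'(\mathbf u,\mathbf e_1,\mathbf e_2)=\langle f'(\mathbf u_1),g'(\mathbf u_2)\rangle .$$

**Step 1: replacing $\mathbf u_1$ by a formal variable.** Let $M(\xi)$ be the matrix with $2r$ columns whose row for $\mathbf u_2$ is

$$\big(P(\xi+A\mathbf u_2)\,g(\mathbf u_2),\ -Q(\xi+A\mathbf u_2)\,g'(\mathbf u_2)\big).$$

At $\xi=A\mathbf u_1$, its kernel contains $(f(\mathbf u_1),f'(\mathbf u_1))$. Choose $\mathbf u_1^*$ to maximize the rank $\rho$ of $M(A\mathbf u_1^*)$. The minors of order $\rho+1$ have degree at most $4nr$ and vanish at every $A\mathbf u_1$. By Lemma 16 they vanish identically.

Apply Cramer's rule to a minor of order $\rho$ that is nonzero at $A\mathbf u_1^*$. This gives polynomial kernel vectors of degree at most $4nr$ whose values span the kernel at that point. Some linear combination $(\phi(\xi),\psi(\xi))$ of them takes the value $(f(\mathbf u_1^*),f'(\mathbf u_1^*))$ there. For every $\mathbf u_2$,

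$$P(\xi+A\mathbf u_2)\,\langle\phi(\xi),g(\mathbf u_2)\rangle=Q(\xi+A\mathbf u_2)\,\langle\psi(\xi),g'(\mathbf u_2)\rangle .$$

The inner product on the left is a nonzero polynomial, since it is positive at $A\mathbf u_1^*$. Let $\mathcal V$ be the span of the $r$ coordinates of $\psi$. By coprimality, $\mathcal V$ contains a nonzero multiple of $P(\xi+A\mathbf u_2)$ for every $\mathbf u_2$.

**Step 2: replacing $\mathbf u_2$ by a formal variable.** For $\zeta\in\mathbb C^d$, consider the linear map

$$(W,T)\mapsto W(\xi)-P(\xi+\zeta)T(\xi),\qquad W\in\mathcal V,\quad \deg T\le4nr.$$

Its matrix has at most $r+\binom{d+4nr}{d}$ columns, and its entries have degree at most $2n$ in $\zeta$. The columns are dependent at every $\zeta=A\mathbf u_2$. Applying Lemma 16 to the minors shows that they are dependent over the field $\mathbb C(\zeta)$. Clearing denominators gives a nonzero polynomial

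$$W(\xi,\zeta)=P(\xi+\zeta)\,T(\xi,\zeta)$$

that is a sum of at most $r$ products of a polynomial in $\xi$ and a polynomial in $\zeta$. Call the least number of such products the *rank*. It is the rank of the coefficient matrix, so it cannot increase in a limit.

**Step 3: passing to bilinear forms.** Each $d_i$ is even. Over $\mathbb C$, we can therefore choose coordinates $\xi_i=(a_i,a_i')$, with both halves of length $d_i/2$, in which $\xi_i^{\mathsf T}\xi_i=a_i^{\mathsf T}a_i'$. Write $\zeta_i=(\alpha_i,\alpha_i')$ in the same coordinates. Then

$$Z^2q_i(\xi+\zeta)=(a_i+\alpha_i)^{\mathsf T}(a_i'+\alpha_i').$$

Replace every $a_i$ by $ta_i$ and every $\alpha_i'$ by $t\alpha_i'$. The leading coefficient of $P(\xi+\zeta)$ in $t$ is a nonzero constant times $\prod_{i=1}^n a_i^{\mathsf T}\alpha_i'$. So the leading coefficient $W^*$ of $W$ is a nonzero multiple of this product. It has rank at most $r$, being a limit of rescalings of $W$. Fix the variables $a_i',\alpha_i$ at values that keep $W^*$ nonzero.

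**Step 4: a diagonal submatrix.** For each $i$, choose an invertible matrix $B_i$ of order $d_i/2$ and a scalar $\lambda_i\ne0$. Evaluate $W^*$ with each $a_i$ running over the columns of $B_i$, and each $\alpha_i'$ running over the rows of $\lambda_iB_i^{-1}$. The values form a square matrix of order $\prod_i(d_i/2)$ and rank at most $r$. It is diagonal because $\prod_i a_i^{\mathsf T}\alpha_i'$ divides $W^*$.

Each diagonal entry is a rational function of the $B_i$ and $\lambda_i$, and it is not identically zero. Indeed, at a point where $W^*\ne0$, every $a_i^{\mathsf T}\alpha_i'$ is nonzero. Any such pair occurs as a prescribed column of some $B_i$ and the corresponding row of $\lambda_iB_i^{-1}$.

A generic choice therefore makes all diagonal entries nonzero. Hence $r\ge\prod_i(d_i/2)=2^{(n+2)b-n}$, a contradiction. ∎

## Appendix B. Proof of Theorem 10

We use two known results, with the dimension $d$ and the degree of the polynomials fixed.

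- **Decomposition** (Chazelle et al., 1991). Given $s$ rational polynomials, one can compute a partition of $\mathbb R^d$ into $O(s^{2d})$ semialgebraic cells on which they all have constant signs. Each cell has a defining formula whose size, apart from the coefficients, is bounded independently of $s$. For fixed $s$, the time is polynomial in the bit length.
- **Random nets** (Haussler and Welzl, 1987). In a set system of bounded VC-dimension on $p$ elements, a random sample of size $O(r\log r)$ meets every set of size greater than $p/r$, with probability at least $1/2$.

A triple of polynomials *crosses* a cell if one of them does not have constant sign on it. Crossing is defined by a real formula of bounded size. It therefore gives a set system of bounded VC-dimension and can be tested in polynomial time.

Given $p$ triples, sample $O(r\log r)$ of them and compute their decomposition. Repeat until every cell is crossed by at most $p/r$ triples. This takes at most two trials in expectation. For a sufficiently large constant $r$, there are at most $r^{3d}$ cells. We call the result a *cutting*.

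**Points and polynomials.** Small $m$ is handled by enumeration, so assume that Lemma 1 gives parts of sizes $m_1,m_2\ge m/4$. Component $i$ has the form

$$\frac{\langle f_i(\mathbf u_1),g_i(\mathbf u_2)\rangle}{\langle f_i'(\mathbf u_1),g_i'(\mathbf u_2)\rangle},$$

with denominator $\Pr(\mathbf e^i,\mathbf u)$ and vectors of length $2^{k(w+1)}$. For fixed $w$, the partition is computable in polynomial time. So is each vector, by variable elimination on the $k$ worlds.

Concatenate all $f_i(\mathbf u_1)$ and $f_i'(\mathbf u_1)$ into a point of dimension $d=2n2^{k(w+1)}\le16D$. Each $\mathbf u_2$ determines three polynomials of degree at most $n$ in this point: the product $\Pi$ of the denominators, $\Pi(L-\tau_1)$ and $\Pi(L-\tau_2)$. Their signs decide admissibility and membership in the range set.

**The search.** Divide the instantiations $\mathbf u_2$ into groups of size $p=2^{\lfloor m/(196D)\rfloor}$. For each group, build a tree whose root holds all points and all triples of the group.

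At a node that holds at least one triple, compute a cutting for its triples and create one child per cell. The child receives those of the node's points that lie in the cell, and those of its triples that cross the cell. The node's other triples have known signs on the cell, and we call them *settled* at the child. Every cutting is computed from original triples, so bit lengths do not grow with depth.

The tree has depth at most $\log_r p+1$ and has $O(p^{3d})$ nodes. Each point follows one path, and each triple of the group is settled exactly once along that path. Since $p^{3d+1}\le2^{m/4}\le2^{m_1}$, the total length of all point and triple lists is

$$O(p^{3d+1}+m2^{m_1})=O(m2^{m_1}).$$

There are $2^{m_2}/p$ groups, so the expected time is $2^m/p$ times a polynomial.

**The output.** At each node, take the product of its instantiations $\mathbf u_1$ with the instantiations $\mathbf u_2$ settled there with accepted signs. These products partition the range set. Write each nonempty product as a conjunction of two disjunctions of instantiations, and take the disjunction of all products. This is a deterministic unit circuit of size $O(m^22^m/p)$, which is at most $2^{(1-1/(200D))m}$ for large $m$.

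Finally, all values of $L$ are rationals of polynomial bit length, so distinct values differ by at least $2^{-\mathrm{poly}}$. Fix $\tau_2=\sum_i|c_i|$ and perform binary search on $\tau_1$. After polynomially many calls, the last nonempty range set is exactly the set of optimal units. ∎

## Appendix C. Proofs of Lemma 11 and Proposition 9

Suppose each node $g$ is assigned a set $B_g$ of instantiations of the variables it does not mention, with the following properties.

1. At the output, $B_g$ contains the empty instantiation.
2. If $h$ is a child of an $\vee$-node $g$, then $B_g\subseteq B_h$.
3. If $h,h'$ are the children of an $\wedge$-node $g$, in either order, then $[h']\times B_g\subseteq B_h$.
4. If $|[g]|>t$, then $|B_g|\le t$.

We claim that the represented set $S$ has at most $2t^3$ units per node. This is clear if $|S|\le t$. Otherwise, call $g$ *large* when $|[g]|>t$, and note that leaves are not large.

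For $\mathbf u\in S$, descend from the output through large nodes, maintaining $\mathbf u\in[g]\times B_g$. At an $\wedge$-node, move to a large child. At an $\vee$-node, move to a large child satisfied by $\mathbf u$. Stop when no such child exists.

At most $t^2\cdot t$ units stop at a given $\wedge$-node, and at most $2t\cdot t$ stop at a given $\vee$-node. This proves the claim.

**Lemma 11.** Let $B_g$ contain the instantiations $\mathbf y$ with $[g]\times\{\mathbf y\}\subseteq S$. Properties 1–3 are immediate, and thinness gives property 4. ∎

**Proposition 9.** Let $V_0$ be a fair coin. For $l\ge1$, let a new fair coin decide whether $V_l=U_l$ or $V_l=V_{l-1}$. This is a polytree of treewidth three. With $Y=V_m$,

$$L(\mathbf u)=\Pr(y\mid\mathbf u)=2^{-m-1}\Big(1+\sum_{l=1}^m2^lu_l\Big).$$

Since $L$ is positive, a circuit computing it represents all units. Let $B_g$ contain those $\mathbf y$ for which $L(\cdot,\mathbf y)$ is proportional on $[g]$ to the function computed at $g$. Properties 1–3 hold, with determinism giving property 2.

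For any partition, $L(\mathbf x,\mathbf y)=\ell_1(\mathbf x)+\ell_2(\mathbf y)$ with $\ell_1,\ell_2$ injective. Every $2\times2$ minor of $L$ therefore has the form

$$-(\ell_1(\mathbf x)-\ell_1(\mathbf x'))(\ell_2(\mathbf y)-\ell_2(\mathbf y'))\ne0 .$$

So property 4 holds with $t=1$, and the circuit has at least $2^m/2$ nodes. ∎

## Appendix D. Proof of Lemma 12

Choose the entries of $A$ independently and uniformly from $\{1,\dots,M\}$, where $M=2^{\lceil8m/d\rceil}$. We first show that, with positive probability, $A$ has the following property.

> $(*)$ The images of any $d$ linearly independent vectors in $\{-1,0,1\}^m$ span a space of dimension greater than $d/2$.

Fix such vectors as the columns of a matrix $V$. Let $a$ be a random row of $A$, and let $\mathcal W\subseteq\mathbb R^d$ be a subspace of dimension at most $d/2$. Since $V$ has rank $d$, the condition $aV\in\mathcal W$ imposes at least $d/2$ independent linear equations on $a$. Its probability is therefore at most $M^{-d/2}$.

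If $AV$ has rank at most $d/2$, some $\lfloor d/2\rfloor$ of its rows span all the others. The rows are independent random vectors, so this has probability at most $2^dM^{-d^2/4}$. There are at most $3^{md}$ choices of $V$. Hence $(*)$ fails with probability at most $(2\cdot3^m/4^m)^d$, which is less than one for $m\ge3$.

Fix $A$ satisfying $(*)$. We claim that every level set $S$ of $\|A\mathbf u\|^2$ is $2^d$-thin. Suppose $X_1\times X_2\subseteq S$ and both sets have more than $2^d$ elements. Pad their elements with zeros to length $m$.

An affine space of dimension $s$ contains at most $2^s$ points of $\{0,1\}^m$, since some $s$ coordinates determine its points. The differences within each $X_i$ therefore include $d$ independent vectors. By $(*)$, their images span more than $d/2$ dimensions.

However, for $\mathbf x,\mathbf x'\in X_1$ and $\mathbf y,\mathbf y'\in X_2$,

$$\begin{aligned}0&=\|A(\mathbf x+\mathbf y)\|^2+\|A(\mathbf x'+\mathbf y')\|^2-\|A(\mathbf x+\mathbf y')\|^2-\|A(\mathbf x'+\mathbf y)\|^2\\&=2\langle A(\mathbf x-\mathbf x'),A(\mathbf y-\mathbf y')\rangle .\end{aligned}$$

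The two spans are thus orthogonal in $\mathbb R^d$, a contradiction.

The value $\|A\mathbf u\|^2$ is an integer between $0$ and $dm^2M^2$. So some level set has at least $2^{m-16m/d}/(8dm^2)$ elements. By Lemma 11, its circuits have size at least

$$\frac{2^{m-16m/d}}{16\,d\,m^2\,8^d},$$

which exceeds $2^{(1-17/d)m}$ for large $m$. ∎

## Appendix E. Proofs of Theorem 13 and Corollary 14

In each construction, there are $\nu$ classes and each class has all $2^{kb}$ codes. We take $A$ and its level set $S$ from Lemma 12 with $d=\nu2^{kb}$. For fixed $n$ and $w$, the programs have $O(m)$ steps and their probabilities have $O(m)$ bits.

**Part (a).** Let $\nu=n$ and $b=w-9$. Give weight $1/n$ to each component in Lemma 3(a). Then $L(\mathbf u)=\|A\mathbf u\|^2/(n\pi Z^2)$, so $S$ is a range set. The bound follows from $d\ge D/2^{27}$.

**Part (b).** Let $\nu=\lfloor\sqrt n\rfloor$ and $b=\lfloor(w-14)/2\rfloor$, so that $d\ge\sqrt D/2^{24}$. Let $\mu>0$ be the probability that a sampler's two codes agree, which does not depend on $\mathbf u$. Put

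$$q_i(\mathbf u)=h_i(\mathbf u)/\mu,\qquad q(\mathbf u)=\frac1\nu\sum_iq_i(\mathbf u).$$

Here $q_i$ is the probability that $F=1$ under $\mathbf s^i$, given that the codes agree. The function $q$ is proportional to $\|A\mathbf u\|^2$. Let $q_0\in[0,1]$ be its value on $S$.

Run two samplers side by side with independent coins, sharing $\kappa$ and the copy of $U_l$. This takes $2b+13$ registers, so the treewidth is at most $w$. At the end, independently for each flag, keep it with probability $1/2$ and otherwise replace it by a coin of bias $1-q_0$. Call the results $F$ and $F'$. Let $E$ indicate that both accumulators are zero, and set

$$J=F\wedge\neg F',\qquad Y=E\wedge(J\vee[\kappa\ne1]).$$

For each pair $(i,i')$, form a component as in Lemma 3(a), with switches $\mathbf s^i$ in the first sampler and $\mathbf s^{i'}$ in the second. Give it weight $1/\nu^2$. By independence, its value is

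$$\frac{\mu^2}{\pi^2}\cdot\frac{1+q_i-q_0}{2}\cdot\frac{1-q_{i'}+q_0}{2}.$$

Averaging over the pairs gives

$$L(\mathbf u)=\frac{\mu^2}{4\pi^2}\Big(1-(q(\mathbf u)-q_0)^2\Big).$$

The optimal units are exactly $S$.

**Part (c).** Let $\nu=k=1$ and $b=w-9$, so that $d=D/2^{10}$. Write $h=h_1$, and let $h_0$ be its value on $S$. By Lemma 3(b),

$$c_1\Pr(R{=}0\mid O{=}1,\mathbf s^1,\mathbf u)+c_2\Pr(K{=}0\mid\mathbf s^1,\mathbf u)=c_1\frac{h}{1+h}+c_2(1-h).$$

Choose positive weights summing to one with $c_2/c_1=(1+h_0)^{-2}$. The right side is strictly concave in $h$ and has derivative zero at $h_0$. The optimal units are again exactly $S$. ∎

**Corollary 14.** Use the programs of parts (a) and (b) with $\nu=1$ and $k=2$. Fix all switches to $1$. Let one treatment $X$ determine the world number, with $\kappa=1$ under $x$ and $\kappa=2$ under $x'$. In the program of part (a), put $J=F$.

Let $\mathcal M$ be the event that $E=1$ in both worlds. Its probability does not depend on $\mathbf u$. The calculations above show that $S$ is a level set of $\Pr(\mathcal M,J{=}1\mid\mathbf u)$ in the first program, and its set of maximizers in the second.

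Using registers that are no longer needed, draw fair coins $R_0,R_1,R_2$. For a fixed bit $\sigma$, redefine the outcome as

$$Y=\begin{cases}R_0\oplus J\oplus\sigma&\text{if }E=1\text{ and }\kappa=1,\\ R_0&\text{if }E=1\text{ and }\kappa=2,\\ R_\kappa&\text{if }E=0.\end{cases}$$

Both $Y_x$ and $Y_{x'}$ are uniform given $\mathbf u$. The benefit function therefore equals

$$\frac{\gamma+\theta}{2}+\frac{\beta+\delta-\gamma-\theta}{2}\,\Pr(Y_x\ne Y_{x'}\mid\mathbf u),$$

where

$$\Pr(Y_x\ne Y_{x'}\mid\mathbf u)=\frac{1-\Pr(\mathcal M)}{2}+\Pr(\mathcal M,\,J\oplus\sigma=1\mid\mathbf u).$$

Take $\sigma=0$ if $\beta+\delta>\gamma+\theta$, and $\sigma=1$ otherwise. The benefit is then a strictly increasing affine function of $\Pr(\mathcal M,J{=}1\mid\mathbf u)$. The two bounds follow from Lemma 12, since $d=4^{w-9}$ in the first program and $d\ge2^{w-15}$ in the second. ∎
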